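# Through Many Looking-Glasses: Hidden Symmetries Trap Likelihood Maximization in Cryo-EM

Claude

*Autonomous unpublished manuscript*

## Abstract

Cryo-electron microscopy (cryo-EM) reconstructs a molecule by fitting a Gaussian mixture, usually with expectation-maximization (EM). The fit is known to depend on its starting point. Is this a problem of unlucky molecules and limited data, or is it built into the likelihood? We study this question in the standard model with angular bandwidth $L$ and $S$ radial shells. Put $K=\min(L,\lfloor (S-1)/2\rfloor)$. Our results give three takeaways. (1) Above an explicit polynomial noise threshold, almost every molecule has at least $2^K-2$ inequivalent spurious local maxima of the population likelihood. (2) At high noise, randomly initialized EM recovers the molecule with probability at most $2^{1-K}+o(1)$, even with infinite data and time. We prove this for almost every molecule of bandwidth at least $2\max(L,S)$, and for an open set of molecules of bandwidth $L$. (3) Both effects come from a hidden symmetry, and the barriers it creates disappear at leading order if one fits two molecules in place of one.

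## 1 Introduction

*It is just the same as our molecule, only some of the harmonics go the other way...* (after Lewis Carroll)

A cryo-EM experiment yields many noisy projections of one molecule in unknown poses. Standard reconstruction treats the poses as latent variables and maximizes the likelihood [1, 2, 3]. It can stop at a poor local maximum, so much effort goes into finding a good initial model [4].

Theory has explained part of this. At high noise, the likelihood matches the moments of the data one order at a time [5, 6, 7]. For the simpler problem of aligning signals on a circle, this leads to spurious maxima on certain open sets of signals [5, 7]. For cryo-EM, Fan et al. [7] computed the moment problems and related their optimizers to those of the likelihood. To our knowledge, it has remained open whether typical molecules have spurious maxima and whether EM actually runs into them.

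We therefore ask: **Can likelihood maximization recover a typical molecule from a random start?** At high noise, we show that it needs exponentially many restarts.

The idea comes from Xie and Smidt's work on equivariant networks [8]. They regard a model as a constrained version of a larger one. A symmetry of the larger model, although broken by the constraint, can still place a wall across the constrained parameter space, with inequivalent minima on its two sides.

For cryo-EM, the larger model gives each harmonic degree its own pose, and the constraint ties these poses together. The theorems of [8] do not apply directly, because here the symmetry survives only to leading order in the noise. We show that this suffices.

Section 2 introduces the model. Section 3 states the main results, and Section 4 gives an example and a relaxation. The main findings are these:

- Each degree $1\le\ell\le K$ has its own handedness, and each of the $2^K$ combinations contains a local maximum.
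- EM commits to a combination while it is fitting second moments, which carry no information about handedness. It never revises this choice.
- A two-class model can change handedness without disturbing the second moments.

## 2 Background

### 2.1 The cryo-EM model

We use the shell model of [9]. A molecule is described by its Fourier transform on $S$ concentric spheres. Adding the real and imaginary parts encodes this as a real function

$$f_\theta:\mathbb S^2\to\mathbb R^S,\qquad f_\theta(u)=\sum_{\ell=0}^L A_\ell Y_\ell(u),\qquad A_\ell\in\mathbb R^{S\times(2\ell+1)}.$$

Here $Y_\ell$ is the vector of real spherical harmonics of degree $\ell$, orthonormal for the uniform probability measure. We write $\theta=(a,A)$, where $a=A_0$ and $A=(A_1,\dots,A_L)$. Unmarked norms are Euclidean or Frobenius.

For $g\in \mathrm O(3)$ we have $Y_\ell(gu)=D_\ell(g)Y_\ell(u)$ with $D_\ell(g)$ orthogonal. Since $\mathrm{SO}(3)$ is connected and $D_\ell(-I)=(-1)^\ell I$,

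$$\det D_\ell(g)=(\det g)^\ell. \tag{1}$$

By the Fourier slice theorem, a projection image is the restriction of $f_\theta$ to a great circle.

**Definition 2.1 (Images).** For $R\in\mathrm{SO}(3)$, let $(\Pi_R\theta)(\varphi)=f_\theta(R(\cos\varphi,\sin\varphi,0)^\top)$. An image is

$$y=\Pi_R\theta+\sigma z,$$

where $R$ is uniform and $z$ is standard Gaussian. We write $p_\theta$ for its density.

The true molecule $\theta^*$ has bandwidth $L^*\ge L$. Images lie in the space of $\mathbb R^S$-valued trigonometric polynomials of degree at most $L^*$, with the normalized $L^2$ inner product. We identify $a$ with a constant image. Averaging over great circles gives

$$\int\Pi_R\theta\,dR=a,\qquad \int\Pi_R^\top\Pi_R\,dR=I. \tag{2}$$

The *unprojected model* replaces $\Pi_R\theta$ by the whole rotated function $f_\theta\circ R$. It also satisfies (2).

Throughout, $K\ge1$ and $A_\ell^*$ has full rank for $1\le\ell\le L$. The rank condition holds for almost every molecule. For $1\le\ell\le K$, let $s_\ell>0$ be the smallest singular value of $A^*_\ell$. Put $s=\min_\ell s_\ell$ and $m=\max_{0\le\ell\le L}\|A_\ell^*\|_{\rm op}$.

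### 2.2 Likelihood and EM

Maximizing the population likelihood means minimizing $\mathcal L(\theta)=\mathrm{KL}(p_{\theta^*}\|p_\theta)$. A local minimum is *spurious* if it is not global.

**Definition 2.2 (EM).** Let $w_R\propto\exp(-\|y-\Pi_R\theta\|^2/2\sigma^2)$ be the posterior density of the pose. One EM step is

$$\theta^+=\arg\min_{\theta'}\ \hat{\mathbb E}\int w_R\,\|y-\Pi_R\theta'\|^2\,dR,$$

where $\hat{\mathbb E}$ averages over $N$ independent images of $\theta^*$. The case $N=\infty$ means the population expectation.

### 2.3 Second moments

Write $X_\ell=A_\ell A_\ell^\top$ and $C_\ell=A_\ell^*A_\ell^{*\top}$. Schur orthogonality gives Kam's formula [10],

$$\int f_\theta(Ru)f_\theta(Rv)^\top dR=\sum_{\ell\ge0}X_\ell\,P_\ell(u\cdot v), \tag{3}$$

where $P_\ell$ is the Legendre polynomial. Let $\Sigma_A$ and $\Sigma^*$ be the covariances of $\Pi_R\theta$ and $\Pi_R\theta^*$.

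**Definition 2.3 (Covariance loss).** With $X_\ell=0$ for $\ell>L$, set

$$\Phi(A)=\tfrac14\|\Sigma_A-\Sigma^*\|^2=\tfrac14\sum_{\ell,k\ge1}Q_{\ell k}\langle X_\ell-C_\ell,X_k-C_k\rangle,$$

where $Q_{\ell k}=\frac1\pi\int_0^\pi P_\ell(\cos\psi)P_k(\cos\psi)\,d\psi$.

The Gram matrix $Q$ is positive definite, so $\Phi$ is a coercive polynomial. In the unprojected model, $Q$ is replaced by $\mathrm{diag}(1/(2\ell+1))$.

## 3 Likelihood landscape of cryo-EM

This section gives the statements and the reasons behind them. Appendix B contains the proofs.

### 3.1 Hidden symmetries and their walls

Consider a larger model that multiplies each block $A_\ell$, $\ell\ge1$, by its own independent uniform orthogonal matrix before taking the slice. Its likelihood is invariant under

$$H=\mathrm O(3)\times \mathrm O(5)\times\dots\times \mathrm O(2L+1),\qquad A_\ell\mapsto A_\ell O_\ell .$$

Cryo-EM ties these random matrices to a single rotation, which breaks the symmetry. By (3), however, the first two moments remain invariant under $H$.

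**Definition 3.1 (Twins, walls and chambers).** For $1\le\ell\le K$, the *handedness* of degree $\ell$ is

$$\chi_\ell(A)=\operatorname{sign}\det(A_\ell^{*\top}A_\ell).$$

The sets $\{\chi_\ell=0\}$ are the *walls*. The $2^K$ sets $\{\chi=\tau\}$, for $\tau\in\{\pm1\}^K$, are the *chambers*. When $L^*=L$, a *twin* is a point of the $H$-orbit of $\theta^*$.

A point lies on wall $\ell$ exactly when $A_\ell^{*\top}A_\ell$ is fixed by a reflection in $\mathrm O(2\ell+1)$. The walls thus play the role of the hidden fixed point spaces of [8].

Since $2\ell+1$ is odd, negating $A_\ell$ flips $\chi_\ell$. Every chamber therefore contains a twin. By (1), rotations preserve each chamber, and the molecule and its mirror image occupy just two of them.

A twin has the correct second moments, so its loss is $O(\sigma^{-6})$. A point on a wall has the wrong second moments, which costs order $\sigma^{-4}$. This gap forces a local minimum in every chamber.

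**Theorem 3.2 (Exponentially many spurious optima).** Let $L^*=L$ and

$$\sigma^2\ge1100\,(L+1)^{10}\,m^6/s^4 .$$

1. Every chamber contains a local minimum of $\mathcal L$.
2. Every continuous path from a twin to another chamber passes through a point with $\mathcal L\ge s^4/(88(L+1)\sigma^4)$.
3. If $S\ge5$, then for almost every $\theta^*$ only two chambers contain global minima. There are then at least $2^K-2$ spurious local minima, no two related by a rotation.

### 3.2 Random initialization

Spurious optima could exist and still have tiny basins. To rule this out, we first identify what EM does at high noise.

**Lemma 3.3 (EM follows the covariance loss).** Fix a ball of parameters. Let $\sigma\to\infty$ with $N/\sigma^4\to\infty$. There are a constant $c$ and a random $\varepsilon\to0$ in probability such that, for all $\theta$ in the ball,

$$\|a^+-a^*\|\le\varepsilon,\qquad \|A^+-A+\sigma^{-2}\nabla\Phi(A)\|\le\sigma^{-2}\big(c\|a-a^*\|+\varepsilon\big).$$

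For its first $O(\sigma^2)$ steps, EM therefore follows an $H$-equivariant flow. Such a flow cannot favor the correct chamber. To make the choice permanent, we use two conditions.

**Conditions:**

- **C1.** The initialization is independent of the data, and its law does not depend on $\sigma$. Its component $A$ has a density that is unchanged when any one block $A_\ell$ is negated.

  This covers independent centered Gaussian blocks with arbitrary nonsingular covariances. The initial value of $a$ is unrestricted.

- **C2.** Wherever $\nabla\Phi=0$ and $\nabla^2\Phi\succeq0$, the kernel of $\nabla^2\Phi$ is the tangent space of the $H$-orbit.

  This excludes flat saddles, where EM might linger until third moments could steer it. It allows $\Phi$ to have spurious minima. Theorem 3.5 verifies it.

We use a generous notion of success. Say that $\theta$ *recovers $k$ degrees* if, for some $g\in \mathrm O(3)$, at least $k$ of the degrees $1\le\ell\le K$ satisfy

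$$\|A_\ell-A_\ell^*D_\ell(g)\|_{\rm op}\le s_\ell/2 .$$

Let $J$ be the largest $k$ such that infinitely many EM iterates recover $k$ degrees.

**Theorem 3.4 (Random starts fail).** Assume C1 and C2. Let $\sigma\to\infty$ with $N/\sigma^4\to\infty$, where $N=\infty$ is allowed. Then for every $k$,

$$\limsup\ \Pr(J\ge k)\le2\Pr\big(\mathrm{Binomial}(K,\tfrac12)\ge k\big).$$

In particular, EM recovers all $K$ degrees with probability at most $2^{1-K}+o(1)$. When $L^*=L$, the same bounds hold without C1 and C2 if EM starts at a uniformly random twin.

By a union bound, success with probability $1/2$ requires at least $2^{K-2}$ restarts in this limit. By Hoeffding's inequality, even recovering three quarters of the degrees has probability at most $2e^{-K/8}+o(1)$.

**Theorem 3.5 (When C2 holds).** For all $L$ and $S$, condition C2 holds:

1. for almost every molecule of bandwidth $L^*$, whenever $L^*\ge2\max(L,S)$;
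2. for a nonempty open set of molecules of bandwidth $L^*=L$;
3. for every full-rank molecule in the unprojected model.

The first case describes a fit at lower resolution than the molecule itself, as in the construction of an initial model. It includes arbitrarily small perturbations of any molecule of bandwidth $L$. The other two cases show that the failure does not depend on misspecification.

## 4 Examples

### 4.1 The smallest case

Take $S=5$ and $L=2$. The molecule lies in chamber $(+,+)$ and its mirror image in $(-,+)$. Negating the degree-two block leads to the other two chambers, and both contain spurious minima. This parallels the spherical-signal experiment in [8], where negating an odd harmonic is a true symmetry and negating an even one is not.

### 4.2 Relaxation

Xie and Smidt found that relaxing a constraint can open a route around a wall. A natural relaxation here is the two-class model $\frac12(p_\theta+p_{\theta'})$, which reduces to the original model when $\theta=\theta'$.

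**Proposition 4.1.** Under the assumptions of Theorem 3.2, let $\theta$ be any twin. The two-class model has a continuous path from $(\theta,\theta)$ to $(\theta^*,\theta^*)$ on which the loss never exceeds $12(L+1)^9m^6/\sigma^6$.

The barrier of order $\sigma^{-4}$ is thus removed. The proposition does not assert that EM finds this path.

## 5 Conclusion

A symmetry broken by tying poses together divides the cryo-EM parameter space into exponentially many chambers. Each contains a local optimum, and at high noise EM chooses among them without regard to which is correct.

Several limitations remain. Theorem 3.4 is asymptotic in $\sigma$ with $L$ and $S$ fixed. The threshold in Theorem 3.2 is explicit but conservative, and it grows when the blocks are ill conditioned. For projected images with $L^*=L$, we have verified C2 on an open set, but not almost everywhere. We also assume uniform poses. Finally, it would be useful to know whether two-class EM succeeds from a random start.

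## A Other related works

The ambiguity of second moments under $H$ is Kam's [10]. The correspondence between likelihood optima and moment problems is developed in [5, 6, 7]. It is implicit there that a disconnected moment variety should carry several optima. Theorem 3.2 works this out for cryo-EM, with an explicit threshold and no nondegeneracy assumption on the third-moment problem.

Lemma B.1 is a version of the moment bounds of [11]. The link between EM and gradient descent at high noise appears in [6], and Lemma 3.3 gives the uniform finite-sample form needed here. The main new results are Theorems 3.4 and 3.5.

Jin et al. [12] proved that randomly initialized EM succeeds with exponentially small probability on specially constructed, well-separated mixtures. Our mixtures overlap heavily, and the obstruction is generic. The dependence of EM on initialization in circular alignment is studied in [13]. Moment methods such as [4, 14] are different algorithms, to which our bounds do not apply.

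## B Proofs

### B.1 Walls and barriers

We use one property of the walls repeatedly. If $\chi_\ell(A)=0$, choose $x\ne0$ with $x^\top A_\ell^{*\top}A_\ell=0$, and let $u$ be the unit vector along $A_\ell^*x$. Then

$$A_\ell^\top u=0,\qquad \|A_\ell^{*\top}u\|\ge s_\ell. \tag{4}$$

**Lemma B.1.** Let $p,p'$ be the densities of $\mu+\sigma z$ and $\mu'+\sigma z$, where the centers $\mu,\mu'$ are random and independent of $z$.

1. If $\|\mu\|,\|\mu'\|\le\sigma$, then $\mathrm{KL}(p\|p')\ge\|\mathbb E\mu\mu^\top-\mathbb E\mu'\mu'^\top\|^2/(28\sigma^4)$.
2. If the centers have the same mean and covariance, and lie within $\rho\le\sigma$ of that mean, then $\mathrm{KL}(p\|p')\le\frac32(\rho/\sigma)^6$.

*Proof.* For part 1, let $T$ be symmetric with $\|T\|=1$, and put $h(y)=y^\top Ty-\sigma^2\operatorname{tr}T$. Given $\mu$, this has mean $\mu^\top T\mu$ and variance $4\sigma^2\|T\mu\|^2+2\sigma^4$. Its second moment is therefore at most $7\sigma^4$ under both laws. By Cauchy–Schwarz,

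$$\Big(\int h\,(p-p')\Big)^2\le 2\int h^2(p+p')\cdot\int(\sqrt p-\sqrt{p'})^2\le28\sigma^4\,\mathrm{KL}(p\|p').$$

Now maximize over $T$.

For part 2, translate the mean to zero. Let $\phi_\mu$ be the density of $N(\mu,\sigma^2I)$. Jensen's inequality gives $p'\ge e^{-1/2}\phi_0$. Using $\int\phi_\mu\phi_{\mu'}/\phi_0=e^{\langle\mu,\mu'\rangle/\sigma^2}$, we get

$$\mathrm{KL}(p\|p')\le\int\frac{(p-p')^2}{p'}\le\sqrt e\sum_{k\ge3}\frac{\|\mathbb E\mu^{\otimes k}-\mathbb E\mu'^{\otimes k}\|^2}{k!\,\sigma^{2k}}\le4\sqrt e\,(e-\tfrac52)\frac{\rho^6}{\sigma^6}.$$

The constant is less than $3/2$. ∎

**Proof of Theorem 3.2.** Let

$$\Omega=\{\theta:\|A_\ell\|_{\rm op}\le\sqrt2\,m\text{ for all }0\le\ell\le L\}.$$

Since $\|Y_\ell(u)\|^2=2\ell+1$, on $\Omega$ both $\|\Pi_R\theta\|$ and $\|\Pi_R\theta-a\|$ are at most $\rho=\sqrt2\,m(L+1)^{3/2}$. The assumption on $\sigma$ gives $\rho\le\sigma$. By (3) and Lemma B.1(2), every twin satisfies

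$$\mathcal L\le12(L+1)^9m^6/\sigma^6. \tag{5}$$

Suppose $\theta\in\Omega$ lies on a wall or on $\partial\Omega$. Then $\|X_\ell-C_\ell\|\ge s^2$ for some $\ell$. This follows from (4) in the first case and from $2m^2-m^2\ge s^2$ in the second. By (3), the squared distance between the uncentered second moments is

$$\frac1\pi\int_0^\pi\Big\|\sum_{\ell=0}^L(X_\ell-C_\ell)P_\ell(\cos\psi)\Big\|^2d\psi\ \ge\ \frac2\pi\sum_{\ell=0}^L\frac{\|X_\ell-C_\ell\|^2}{2\ell+1}\ \ge\ \frac{s^4}{\pi(L+1)}.$$

The first inequality inserts the factor $\sin\psi\le1$ and uses Legendre orthogonality. Since $28\pi<88$, Lemma B.1(1) gives

$$\mathcal L(\theta)\ge s^4/(88(L+1)\sigma^4). \tag{6}$$

A path from a twin to another chamber must meet such a point. This proves part 2.

Since $12\cdot88<1100$, the bound in (5) is strictly below the bound in (6). Minimize $\mathcal L$ over the closure of the intersection of $\Omega$ with a chamber. This compact set contains a twin, and (6) holds on its boundary. The minimizer is therefore interior, which proves part 1.

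For part 3, consider the triples $(\theta,u,v)$ with $u\ne v$ and $f_\theta(u)=f_\theta(v)$. Because $Y_1(u)\ne Y_1(v)$, the equation imposes $S$ independent linear conditions on $\theta$. The pair $(u,v)$ contributes only four dimensions. For $S\ge5$, these triples thus project to a null set of parameters, and almost every $f_{\theta^*}$ is injective.

Suppose $f_{\theta^*}$ is injective and $\mathcal L(\theta)=0$. Gaussian convolution is injective on probability measures, so the clean images of $\theta$ and $\theta^*$ have the same law and the same support. Hence for every unit-speed great circle $\gamma$ there is another, $\gamma'$, with $f_\theta\circ\gamma=f_{\theta^*}\circ\gamma'$.

The map $g=f_{\theta^*}^{-1}\circ f_\theta$ is then well defined, and $g\circ\gamma=\gamma'$. Any two points lie on a common great circle, so $g$ preserves inner products and belongs to $\mathrm O(3)$. Therefore $A_\ell=A_\ell^*D_\ell(g)$, and (1) leaves only two possible chambers. ∎

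**Proof of Proposition 4.1.** Keep $a=a'=a^*$ and set

$$[A_\ell\ \ A'_\ell]=\sqrt2\,A^*_\ell V_\ell,$$

where $V_\ell$ is a $(2\ell+1)\times(4\ell+2)$ matrix with orthonormal rows. These matrices form a path-connected Stiefel manifold, which contains $[O_\ell\ \ O_\ell]/\sqrt2$ for every orthogonal $O_\ell$. Along any path in it, both molecules lie in $\Omega$ and $(X_\ell+X_\ell')/2=C_\ell$. Lemma B.1(2) gives the bound. ∎

### B.2 The EM dynamics

**Proof of Lemma 3.3.** All estimates are uniform over the ball and over $\sigma\ge1$. The normal equations give $\theta^+-\theta=\hat B^{-1}\hat b$, where

$$\hat B=\hat{\mathbb E}\int w_R\,\Pi_R^\top\Pi_R\,dR,\qquad \hat b=\hat{\mathbb E}\int w_R\,\Pi_R^\top(y-\Pi_R\theta)\,dR.$$

The matrix $\hat B$ is positive definite by (2), since $w_R>0$. Write $B,b$ for the population versions.

*Population step.* Put $\nu_R=\Pi_R\theta-a$, so that $\int\nu_R\,dR=0$. For an image $y=\Pi_{R^*}\theta^*+\sigma z$, put $d=\Pi_{R^*}\theta^*-a$. Then

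$$w_R\propto\exp\!\big(\sigma^{-1}\langle z,\nu_R\rangle+\sigma^{-2}(\langle d,\nu_R\rangle-\tfrac12\|\nu_R\|^2)\big).$$

Thus $w_R$ is smooth in $(\sigma^{-1},\theta)$ and equals $1$ at $\sigma^{-1}=0$. Each of its derivatives is $O(e^{c\|z\|})$. Taylor expansion gives

$$w_R=1+\frac{\langle z,\nu_R\rangle}{\sigma}+\frac{2\langle d,\nu_R\rangle+\langle z,\nu_R\rangle^2-\|\nu_R\|^2-z^\top\Sigma_Az+\operatorname{tr}\Sigma_A}{2\sigma^2}+O(\sigma^{-3}e^{c\|z\|}).$$

Averaging over $z$,

$$\mathbb E_zw_R=1+\sigma^{-2}\langle d,\nu_R\rangle+O(\sigma^{-3}),$$

$$\mathbb E_z[w_Rw_{R'}]=1+\sigma^{-2}\big(\langle d,\nu_R+\nu_{R'}\rangle+\langle\nu_R,\nu_{R'}\rangle\big)+O(\sigma^{-3}).$$

In particular, $B=I+O(\sigma^{-2})$.

Let $\bar\nu=\int w_{R'}\nu_{R'}\,dR'$. Gaussian integration by parts gives $\mathbb E_z[\sigma z\,w_R]=\mathbb E_z[w_R(\nu_R-\bar\nu)]$. Hence

$$\mathbb E_z[w_R(y-\Pi_R\theta)]=\mathbb E_z[w_R(d-\bar\nu)]=d+\sigma^{-2}\big(dd^\top\nu_R-\Sigma_Ad-\Sigma_A\nu_R\big)+O(\sigma^{-3}).$$

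Put $\delta=a^*-a$. Then $\mathbb Ed=\delta$ and $\mathbb E\,dd^\top=\Sigma^*+\delta\delta^\top$. By (2), $\int\Pi_R^\top v\,dR$ has only a degree-zero component for any fixed image $v$, and this component is $\delta$ when $v=\delta$. Also,

$$\nabla\Phi(A)=\int\Pi_R^\top(\Sigma_A-\Sigma^*)\nu_R\,dR.$$

In the coordinates $(a,A)$, it follows that

$$b=\Big(\delta+O(\sigma^{-2}),\ \ -\sigma^{-2}\nabla\Phi(A)+O(\sigma^{-2}\|\delta\|^2+\sigma^{-3})\Big). \tag{7}$$

*Sampling error.* By (2),

$$\hat b=\hat{\mathbb E}\int\Pi_R^\top y\,dR-\theta+\hat{\mathbb E}\int(w_R-1)\Pi_R^\top(y-\Pi_R\theta)\,dR.$$

The first term has degree zero and does not depend on $\theta$. Its sampling error is $O_P(\sigma/\sqrt N)=o_P(1)$.

In the last term, $w_R-1$ and its $\theta$-derivatives are $O(\sigma^{-1}e^{c\|z\|})$, while $\|y\|=O(\sigma(1+\|z\|))$. Each $\theta$-derivative of the summand therefore has variance bounded independently of $\sigma$. The sampling error has mean square $O(1/N)$ in every fixed Sobolev norm on the ball. By Sobolev embedding, its supremum is $O_P(N^{-1/2})=o_P(\sigma^{-2})$.

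The same argument bounds $\hat B-B$. With probability tending to one, we thus have $\hat B^{-1}\hat b=\hat b+O(\sigma^{-2}\|\hat b\|)$, where $\|\hat b\|\le\|\delta\|+o_P(1)$. Combining this with (7) proves the lemma. ∎

We next use two standard facts about gradient flows:

- A bounded trajectory of the gradient flow of a real-analytic function converges to a single critical point [15].
- The set of initial points whose trajectories converge to a critical point with a negative Hessian eigenvalue is Lebesgue-null. This follows from the center-stable manifold theorem [16] and does not require isolated critical points [17].

**Proof of Theorem 3.4.** Run the flow $\dot A=-\nabla\Phi(A)$ from the initialization. It converges to a point $A^\infty$, because $\Phi$ is a coercive polynomial. By C1, almost surely $\nabla^2\Phi(A^\infty)\succeq0$. Fix an initialization with this property.

*Step 1: a trapping region.* Let $\mathcal O$ be the orbit of $A^\infty$ under $\prod_\ell\mathrm{SO}(2\ell+1)$, and let $\Phi_0=\Phi(A^\infty)$. By C2, the Hessian is positive definite normal to $\mathcal O$. So there is $0<r\le s/2$ such that $\Phi>\Phi_0$ and $\nabla\Phi\ne0$ whenever $0<\operatorname{dist}(A,\mathcal O)\le r$.

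Choose $\kappa>0$ smaller than the minimum of $\Phi-\Phi_0$ on the set $r/2\le\operatorname{dist}(A,\mathcal O)\le r$. Define

$$U=\{A:\operatorname{dist}(A,\mathcal O)\le r/2,\ \ \Phi(A)\le\Phi_0+\kappa\}.$$

Apply Lemma 3.3 on a ball whose interior contains the initialization and all points $(a^*,A)$ with $A$ on the trajectory or in $U$. If $A\in U$ and $\|a-a^*\|\le\varepsilon$, then

$$\Phi(A^+)\le\Phi(A)-\sigma^{-2}\|\nabla\Phi(A)\|\big(\|\nabla\Phi(A)\|-(c+1)\varepsilon\big)+O(\sigma^{-4}).$$

Take $\sigma$ large and $\varepsilon$ small. On the part of $U$ where $\Phi\ge\Phi_0+\kappa/2$, the gradient is bounded away from zero, so $\Phi$ decreases. On the rest of $U$, the step is too short to raise $\Phi$ by $\kappa/2$. In both cases $\Phi(A^+)\le\Phi_0+\kappa$ and $\operatorname{dist}(A^+,\mathcal O)\le r$.

The choice of $\kappa$ now forces $A^+\in U$. Also $\|a^+-a^*\|\le\varepsilon$. So once EM enters this region, it stays there forever.

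*Step 2: EM enters the region.* The flow is in the interior of $U$ at some finite time $T$. The first EM step moves $A$ by $O(\sigma^{-2})$ and makes $\|a-a^*\|\le\varepsilon$. From then on, Lemma 3.3 shows that EM is an Euler scheme for the flow, with step $\sigma^{-2}$ and drift error at most $(c+1)\varepsilon$.

By Grönwall's inequality, iterate $\lceil T\sigma^2\rceil$ is within $O(\varepsilon+\sigma^{-2})$ of the flow at time $T$. With probability tending to one over the data, all later iterates therefore lie in $U$. By dominated convergence, this remains true after averaging over the initialization.

*Step 3: recovery requires the correct handedness.* Suppose $A\in U$ and $\|A_\ell-A_\ell^*D_\ell(g)\|_{\rm op}\le s_\ell/2$. Then for some $O_\ell\in\mathrm{SO}(2\ell+1)$,

$$\|A_\ell^\infty O_\ell-A_\ell^*D_\ell(g)\|_{\rm op}\le s_\ell/2+s/4<s_\ell .$$

By (4), wall $\ell$ is at operator distance at least $s_\ell$ from $A_\ell^*D_\ell(g)$. The segment between these two matrices thus avoids the wall. By (1),

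$$\chi_\ell(A^\infty)=(\det g)^\ell .$$

So if EM is trapped and $J\ge k$, then $\chi(A^\infty)$ agrees in at least $k$ coordinates with one of two fixed sign vectors.

*Step 4: the handedness is symmetric.* The flow commutes with negating any block. By C1, the law of $\chi(A^\infty)\in\{-1,0,1\}^K$ is invariant under every coordinate flip. Given its zero set, the remaining coordinates are therefore independent fair signs. The number of agreements with a fixed sign vector is stochastically dominated by $\mathrm{Binomial}(K,\frac12)$. A union bound over the two vectors proves the claim.

Finally, suppose EM starts at a uniformly random twin. The flow is then stationary, and the law of the start is invariant under block negations. Lemma B.2 below gives the required Hessian kernel at every twin. The same four steps apply. ∎

### B.3 Critical points of the covariance loss

For a tuple $Z=(Z_1,\dots,Z_L)$ of symmetric matrices, write $(QZ)_\ell=\sum_{k=1}^LQ_{\ell k}Z_k$ and $\|Z\|_Q^2=\langle Z,QZ\rangle$. Put

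$$T_\ell=\sum_{k=1}^{L^*}Q_{\ell k}C_k,\qquad G=QX-T.$$

For a direction $\Delta$, put $\dot X_\ell=\Delta_\ell A_\ell^\top+A_\ell\Delta_\ell^\top$. Differentiating $\Phi$ gives

$$\nabla_\ell\Phi=G_\ell A_\ell,\qquad \nabla^2\Phi[\Delta,\Delta]=\sum_\ell\operatorname{tr}(\Delta_\ell^\top G_\ell\Delta_\ell)+\tfrac12\|\dot X\|_Q^2. \tag{8}$$

At a critical point, the tangent space of the $H$-orbit lies in the Hessian kernel by invariance. Only the reverse inclusion needs proof. We call a critical point *second-order* if its Hessian is positive semidefinite.

**Lemma B.2.** Suppose $\dot X=0$ and $\operatorname{range}\Delta_\ell\subseteq\operatorname{range}A_\ell$ for all $\ell$. Then $\Delta$ is tangent to the $H$-orbit. In particular, at a twin the Hessian kernel equals this tangent space.

*Proof.* Drop the index $\ell$, and let $\dagger$ denote the pseudoinverse. Put $P=A^\dagger A$ and $F=A^\dagger\Delta$. The equation $A^\dagger\dot XA^{\dagger\top}=0$ says that $FP$ is skew. Hence

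$$W=FP+F(I-P)-(I-P)F^\top$$

is skew, and $AW=AF=\Delta$. This proves the first claim.

At a twin, $G=0$, so by (8) a kernel direction has $\dot X=0$. If $A$ has full row rank, the range condition is automatic. If it has full column rank, the condition follows from $0=(I-AA^\dagger)\dot X=(I-AA^\dagger)\Delta A^\top$. ∎

**Proof of Theorem 3.5(1).** We first show that C2 holds for almost every tuple $T$ of symmetric matrices.

For each tuple of ranks $r$, let

$$\mathcal N_r=\{(X,G):X_\ell\succeq0,\ \operatorname{rank}X_\ell=r_\ell,\ G_\ell=G_\ell^\top,\ G_\ell X_\ell=0\}.$$

This is the normal bundle of a product of fixed-rank manifolds. Its dimension equals that of the space of tuples $T$. Its tangent space consists of the pairs $(\dot X,\dot G)$ such that $\dot X$ is tangent to the fixed-rank manifold and $\dot G_\ell X_\ell+G_\ell\dot X_\ell=0$. Indeed, every tangent vector satisfies these conditions, and their solution space has dimension at most $\dim\mathcal N_r$.

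Define $\Psi(X,G)=QX-G$ on $\mathcal N_r$. For each of the finitely many $r$, discard two sets of values $T$:

- the critical values of $\Psi$, which are null by Sard's theorem;
- the image of the null subset of $\mathcal N_r$ where some $G_\ell$ is singular on $\ker X_\ell$.

The second set is also null, because $\Psi$ is a smooth map between manifolds of equal dimension.

Take any remaining $T$, a critical point $A$, and a direction $\Delta$ in the Hessian kernel. Then $(X,G)$ lies in some $\mathcal N_r$, and $\Psi(X,G)=T$. With $\dot G=Q\dot X$, the kernel equation is

$$\dot G_\ell A_\ell+G_\ell\Delta_\ell=0.$$

Multiplying by $A_\ell^\top$ and using $G_\ell A_\ell=0$ shows that $(\dot X,\dot G)$ is tangent to $\mathcal N_r$. It lies in the kernel of $d\Psi$, so it vanishes. Thus $G_\ell\Delta_\ell=0$. Since $G_\ell$ is nonsingular on $\ker X_\ell$, we have $\ker G_\ell=\operatorname{range}A_\ell$. Lemma B.2 now gives C2.

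It remains to pass from almost every $T$ to almost every molecule. We claim that the matrix $(Q_{\ell k})$, with $1\le\ell\le L$ and $S\le k\le L^*$, has full row rank.

Otherwise there is a nonzero polynomial $p$ of degree at most $L$ such that $p(t)/\sqrt{1-t^2}$ is orthogonal to $P_S,\dots,P_{L^*}$ on $(-1,1)$. Subtract a polynomial $q$ of degree less than $S$ so that

$$h(t)=p(t)/\sqrt{1-t^2}-q(t)$$

is orthogonal to all polynomials of degree at most $L^*$.

Every zero of $h$ is a root of $p^2-(1-t^2)q^2$. This polynomial is nonzero, as one sees from the parity of the order of vanishing at $t=1$. Its degree is at most $2\max(L,S)\le L^*$. So $h$ changes sign at most $L^*$ times, and some polynomial of degree at most $L^*$ has the same sign as $h$ almost everywhere. This contradicts orthogonality and proves the claim.

For $k\ge S$, the map $A_k^*\mapsto C_k$ is a submersion into the symmetric matrices wherever $A_k^*$ has full row rank. By the claim, $\theta^*\mapsto T$ is a submersion almost everywhere. It therefore pulls null sets back to null sets. ∎

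**Proof of Theorem 3.5(2).** Now $G=QE$, where $E=X-C$. By Lemma B.2, it suffices to find an open set of molecules for which every second-order critical point has $E=0$.

At a critical point, $G_\ell X_\ell=X_\ell G_\ell=0$. Hence

$$G_\ell E_\ell=-G_\ell C_\ell,\qquad C_\ell G_\ell C_\ell=E_\ell G_\ell E_\ell. \tag{9}$$

*One molecule.* Take diagonal matrices $C_\ell=\operatorname{diag}(c_{\ell1},\dots,c_{\ell S})$ of rank $\min(S,2\ell+1)$. Choose their nonzero entries so that any two, across all blocks, differ by a factor of at least $\Gamma$. We claim that this works for large $\Gamma$.

Otherwise, there is a sequence $\Gamma\to\infty$ with second-order critical points having $E\ne0$. Rescale $A$ and $A^*$ together so that $\|E\|=1$. Along a subsequence, $E\to\bar E\ne0$ and every $c_{\ell i}$ converges in $[0,\infty]$. At most one of these limits is finite and positive.

For each coordinate $i$, the first identity in (9) gives

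$$\sum_{\ell,k}Q_{\ell k}\langle E_\ell e_i,E_ke_i\rangle=-\sum_\ell c_{\ell i}(G_\ell)_{ii}. \tag{10}$$

A term on the right tends to zero if $c_{\ell i}\to0$, because $G$ is bounded. It also tends to zero if $c_{\ell i}\to\infty$, because the second identity in (9) bounds $c_{\ell i}^2(G_\ell)_{ii}$.

Since $Q\succ0$ and $\bar E\ne0$, exactly one entry $c_{ji}$ has a finite positive limit. By (10), all columns of all $\bar E_\ell$ vanish except column $i$. By symmetry, each $\bar E_\ell$ is a multiple of $e_ie_i^\top$. Applying (10) once more gives

$$G_j\to-\beta\,e_ie_i^\top\quad\text{for some }\beta>0.$$

The vector $X_je_i=c_{ji}e_i+E_je_i$ is bounded, and $(G_jX_j)_{ii}=0$. Hence $(X_j)_{ii}\to0$. Also $(X_j)_{i'i'}\to0$ whenever $c_{ji'}\to0$. So all rows of $A_j$ tend to zero except those with $c_{ji'}\to\infty$.

There are at most $2j$ such rows, since $C_j$ has at most $2j+1$ nonzero entries and $c_{ji}$ is one of them. Choose a unit vector $v\in\mathbb R^{2j+1}$ orthogonal to these rows. Then $A_jv\to0$.

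Take $\Delta_j=e_iv^\top$, with all other blocks zero. Then $\dot X\to0$, and (8) gives $\nabla^2\Phi[\Delta,\Delta]\to-\beta<0$. This is a contradiction.

*A neighborhood.* Fix such a molecule. Suppose that a sequence of molecules converging to it has second-order critical points with $E\ne0$.

These points are bounded, because $\langle G,X\rangle=0$ implies $\|X\|_Q\le\|C\|_Q$. Their limit points are second-order critical for the fixed molecule, so $E\to0$. The pseudoinverses $C_\ell^\dagger$ stay bounded, since the ranks are maximal. By (9),

$$\|E\|_Q^2=-\sum_\ell\operatorname{tr}(G_\ell C_\ell)=-\sum_\ell\operatorname{tr}(C_\ell^\dagger E_\ell G_\ell E_\ell)=O(\|E\|^3).$$

This is impossible for small nonzero $E$. ∎

**Proof of Theorem 3.5(3).** Here $G_\ell=(X_\ell-C_\ell)/(2\ell+1)$. At a critical point, $C_\ell$ agrees with $X_\ell$ on $\operatorname{range}X_\ell$.

Suppose $X_\ell\ne C_\ell$. Then $C_\ell$ is nonzero on $\ker X_\ell$, so there is $u$ with $u^\top G_\ell u<0$. Also $\operatorname{rank}A_\ell<\operatorname{rank}C_\ell\le2\ell+1$, so there is a unit vector $v$ with $A_\ell v=0$. By (8), the direction $\Delta_\ell=uv^\top$ has negative curvature.

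Every second-order critical point therefore has $X_\ell=C_\ell$ for $1\le\ell\le L$. At such a point $G=0$ and every block has full rank, so the proof of Lemma B.2 gives C2. ∎
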